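# THE BEST RATE IN KAC'S REPRESENTATION OF THE WEIGHTED BOOTSTRAP AND HYBRID PROCESSES

Claude

*Autonomous unpublished manuscript*

We ask how closely the weighted bootstrap empirical process and the hybrid of the empirical and partial sums processes can be coupled, in the uniform norm, with their Kac versions, in which the sample size is Poisson. For i.i.d. nondegenerate weights with finite variance, we find all the rates attainable in probability. They are determined by the local modulus of continuity of the quantile function of the weights. The rate $n^{-1/2}$ is always attainable, it can be improved if and only if the support of the weights is an interval, and it can never be improved beyond $n^{-1}$. The rate $n^{-1}$ is attained for the Bayesian bootstrap and for Gaussian multipliers, where Gaussian strong approximations give $n^{-1/2}\log n$. For the hybrid process with a log-concave weight density, we also obtain a coupling with mean error $O(n^{-1}\log n)$.

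*2020 Mathematics Subject Classification.* Primary 60F17; Secondary 62G09, 62G30, 60G51.

*Key words and phrases.* Weighted bootstrap; Hybrid process; Kac's representation; Compound Poisson process; Strong approximation.

## 1. Introduction

The bootstrap of [11] resamples the data. The weighted bootstrap keeps the data and gives them random weights; see [20] and [4]. Exponential weights give the Bayesian bootstrap of [21]. We work with uniform observations, to which every continuous distribution function can be reduced. Let $U_1,U_2,\ldots$ be i.i.d. uniform on $(0,1)$, and let $Z_1,Z_2,\ldots$ be i.i.d. weights with mean one, independent of the $U_i$. Put $\epsilon_i=Z_i-1$, and let $\overline Z_m$ and $\overline\epsilon_m$ be the means of the first $m$ terms. For $0\le t\le1$, define

$$\mathbb H_m(t)=\sum_{i=1}^m\epsilon_i\mathbb 1_{\{U_i\le t\}},\qquad A_m(t)=\sum_{i=1}^m(Z_i-\overline Z_m)\mathbb 1_{\{U_i\le t\}},\tag{1.1}$$

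and, when the weights are positive,

$$A_{m,\mathscr W}(t)=\frac{A_m(t)}{\overline Z_m}=m\sum_{i=1}^m\Big(\frac{Z_i}{Z_1+\cdots+Z_m}-\frac1m\Big)\mathbb 1_{\{U_i\le t\}}.\tag{1.2}$$

All three are zero for $m=0$. Then $n^{-1/2}\mathbb H_n$ is the *hybrid process*, while $n^{-1/2}A_n$ and $n^{-1/2}A_{n,\mathscr W}$ are the two usual forms of the *weighted bootstrap empirical process*. Following [16], we obtain their *Kac versions* by replacing the sample size with an independent Poisson variable $\nu_n$ of mean $n$. In particular, $\mathbb H_{\nu_n}$ is a compound Poisson process.

The classical coupling uses one sequence of observations for both sample sizes, and its error has order $n^{-1/4}$; see [19] for a discrete counterpart. For the unweighted empirical process, [7] constructed a Poisson bridge with error $n^{-1/2}\log n$. Poisson approximations on the tails were studied in [18] and [13]. For the weighted processes, the Gaussian approximations of [14] and [15] give the rate $n^{-1/2}\log n$ under an exponential moment condition, and we know of no better published bound. The bootstrapped Kac process is considered in [1, Section 7], where it is compared with $A_n$ in the classical coupling as a step towards a Gaussian approximation. That step suggests a question: how close can the two processes be if we are free to choose the coupling?

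The answer depends on the fine structure of the law of the weights. If they are nondegenerate with finite variance, we show that a rate $r_n$ is attainable in probability if and only if

$$n^{-1/2}\,\omega_\eta(n^{-1/2})=O(r_n)\quad\text{for every }0<\eta<1/2,$$

where $\omega_\eta$ is the modulus of continuity of their quantile function on $[\eta,1-\eta]$. For exponential or Gaussian weights the best rate is therefore $n^{-1}$, far below the size of a typical jump of either process. For the hybrid process, under a condition satisfied by all log-concave densities, the rate $n^{-1}$ also holds in the mean, up to a logarithm.

To pass from the larger sample to the smaller, we delete observations whose centered weights rank next to zero. We close the resulting gap by moving the other weights slightly. These moves would accumulate like a random walk, so we bias them according to the current error. The bias confines the error to a fixed band and changes the law of the sample very little.

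Several ideas are borrowed. Sequential steering of a discrepancy is used in online thinning [10] and, with a barrier potential, in [3]. Perturbing every coordinate by $n^{-1/2}$ at a bounded cost in total variation is the basis of [8]. For the mean error we factor second differences of convolution powers, as in the theory of accompanying laws [2], and we use the dyadic decomposition of real interpolation [5].

Section 2 contains notation and known facts. Section 3 gives the rates in probability, and Section 4 the rates in the mean. The proofs are collected in Section 5.

## 2. Some preliminary results

We assume throughout that

$$\mathbb EZ_1=1\quad\text{and}\quad0<\sigma^2=\operatorname{var}Z_1<\infty,\tag{2.1}$$

and that $Z_1>0$ whenever (1.2) is considered. Let $Q$ be the left-continuous quantile function of $\epsilon_1$, and set

$$\omega_\eta(h)=\sup\{Q(v)-Q(u):\ \eta\le u\le v\le1-\eta,\ v-u\le h\}.$$

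This function of $h$ is bounded and subadditive. If $Q$ is not constant on $[\eta,1-\eta]$, it follows that

$$\omega_\eta(h)\ge c_\eta h\quad\text{for }0<h\le1,\text{ with }c_\eta>0.\tag{2.2}$$

We write $\|\cdot\|$ for the sup-norm on $[0,1]$. The symbol $\mathbb X_m$ stands for any one of $\mathbb H_m$, $A_m$ and $A_{m,\mathscr W}$, and $P_m$ is its law on the Skorohod space $D[0,1]$. These laws are unconditional: both the data and the weights are random.

A *coupling at size $n$* is a triple $(\mathbb X_n,\nu_n,\mathbb X_n')$ in which $\mathbb X_n$ has law $P_n$, $\nu_n$ is Poisson with mean $n$, and $\mathbb X'_n$ has law $P_l$ given $\nu_n=l$. Its error is

$$\Delta_n=n^{-1/2}\|\mathbb X_n-\mathbb X_n'\|.$$

The coupling is *of Kac type* if $\nu_n$ is independent of $\mathbb X_n$, as in the classical coupling. A positive sequence $r_n$ is *attainable* if $\Delta_n=O_{\mathbb P}(r_n)$ for some sequence of couplings. An attainable $r_n$ is the *best rate* if $r_n=O(r_n')$ for every attainable $r_n'$.

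The following analogue of the theorem of [17] is due to [14] and [15]. We quote it only for comparison.

**Theorem 1.** *If $\sigma=1$ and $\mathbb Ee^{tZ_1}<\infty$ for $t$ near zero, there are Wiener processes $W_n$ and Brownian bridges $B_n$ such that $\|\mathbb H_n-n^{1/2}W_n\|$ and $\|A_n-n^{1/2}B_n\|$ are $O_{\mathbb P}(\log n)$.*

Using the same Gaussian process for both sample sizes gives $\Delta_n=O_{\mathbb P}(n^{-1/2}\log n)$.

*Remark 2.1.* In [1, Section 7], the sum over $i\le\nu_n$ is centered at $\overline Z_n$ instead of $\overline Z_{\nu_n}$. Its value at $t=1$ is then $\mathbb H_{\nu_n}(1)-\mathbb H_n(1)+O_{\mathbb P}(1)$. Divided by $n^{1/4}$, this converges in law to $\sigma|G_1|^{1/2}G_2$, with $G_1,G_2$ independent standard normal. Since a bridge vanishes at $1$, the bound printed in [1, Theorem 7.1] cannot hold with that centering. We therefore center at $\overline Z_{\nu_n}$.

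We need two standard tools. Let $\|\mu\|_{\rm TV}$ be the total mass of $|\mu|$. Suppose that $Y=(Y_1,\ldots,Y_m)$ is adapted to a filtration $(\mathscr F_j)$, and that $Y_j$ has conditional law $\mu_j$ given $\mathscr F_{j-1}$. Let $\mathbf P$ be a law on sequences with successive conditional laws $\mu_j^\circ(y_1,\ldots,y_{j-1})$. Pinsker's inequality, the chain rule and convexity of relative entropy, and the bound of relative entropy by the $\chi^2$-divergence give

$$\|\mathscr L(Y)-\mathbf P\|_{\rm TV}^2\le2\sum_{j=1}^m\mathbb E\,\chi^2\big(\mu_j\,\big|\,\mu_j^\circ(Y_1,\ldots,Y_{j-1})\big).\tag{2.3}$$

By maximal coupling, $Y$ can be given the exact law $\mathbf P$ by modifying it on an event of probability $\frac12\|\mathscr L(Y)-\mathbf P\|_{\rm TV}$.

Next, for a signed measure $\mu$ of mass zero on $D[0,1]$ and $0<x\le\infty$, put

$$\|\mu\|_{{\rm KR},x}=\sup\Big\{\int f\,d\mu:\ f\text{ bounded Borel},\ |f(y)-f(z)|\le\|y-z\|\wedge x\Big\}.$$

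We omit $x$ when it is infinite. Let $\mu,\mu'$ be finite positive measures of equal mass, with finite first moments if $x=\infty$. Then

$$\|\mu-\mu'\|_{{\rm KR},x}=\min_\pi\int(\|y-z\|\wedge x)\,\pi(dy,dz),\tag{2.4}$$

where $\pi$ ranges over the measures with marginals $\mu$ and $\mu'$. This is the Kantorovich–Rubinstein theorem [9, Theorem 11.8.2], and the lack of separability is harmless. Indeed, $\|y\|$ is the supremum of the moduli of countably many Skorohod-continuous linear functionals, namely $y(1)$ and the averages over rational intervals. One applies the theorem to the first $j$ of them, lifts the optimal coupling to $D[0,1]$, and takes a weak limit point as $j\to\infty$.

## 3. Approximations of the weighted Kac processes in probability

Our main result describes all the attainable rates.

**Theorem 3.1.** *Assume (2.1). Let $\mathbb X_m$ be $\mathbb H_m$, $A_m$ or, for positive weights, $A_{m,\mathscr W}$. A positive sequence $r_n$ is attainable if and only if*

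$$\omega_\eta(n^{-1/2})=O(n^{1/2}r_n)\quad\text{for every }0<\eta<1/2.\tag{3.1}$$

*In that case it is attained by couplings of Kac type.*

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, the following hold.*

*(i) The rate $n^{-1/2}$ is attainable. It is the best rate if the support of $Z_1$ is not an interval. Otherwise some $r_n=o(n^{-1/2})$ is attainable.*

*(ii) Every attainable rate satisfies $\liminf nr_n>0$. The rate $n^{-1}$ is attainable if and only if $Q$ is locally Lipschitz on $(0,1)$.*

*(iii) Let $Z_1$ take its values in an open interval and have a continuous density there. Suppose that the density vanishes at exactly one point $z_0$ of the interval, near which it has exact order $|z-z_0|^q$, $q>0$. Then the best rate is $n^{-1/2-1/(2+2q)}$.*

Thus the best rate is $n^{-1}$ for the Bayesian bootstrap and for Gaussian multipliers. It is $n^{-1/2}$ for Poisson or two-point weights, and every intermediate power occurs.

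*Remark 3.1.* Rates faster than $n^{-1/2}$ are impossible for the unweighted empirical process and its Poisson bridge. Before normalization, their difference at $t$ is an integer minus $(\nu_n-n)t$. Its sup-norm is therefore at least $1/2$ whenever $\nu_n\ne n$.

## 4. Moment rates for the hybrid process

In this section $\mathbb X_m=\mathbb H_m$. We assume that $Q$ is locally absolutely continuous and that

$$\operatorname*{ess\,sup}_{0<u<1}\ u(1-u)Q'(u)<\infty.\tag{4.1}$$

This holds if $\epsilon_1$ has a log-concave density $p$, because $1/Q'=p\circ Q$ is then positive and concave; see [6].

**Theorem 4.1.** *Assume (2.1) and (4.1). There are positive constants $c_1,c_2$, depending on the law of $Z_1$, such that for all large $n$,*

$$\frac{c_1}n\le\inf\mathbb E\Delta_n\le\frac{c_2\log n}n,$$

*where the infimum is over all couplings at size $n$. In particular, every Borel functional $f$ that is $1$-Lipschitz for the sup-norm satisfies*

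$$\big|\mathbb Ef(n^{-1/2}\mathbb H_n)-\mathbb Ef(n^{-1/2}\mathbb H_{\nu_n})\big|\le c_2\,n^{-1}\log n.$$

Independence of the Poisson index costs nothing in Theorem 3.1. In the mean, it changes the power of $n$.

**Theorem 4.2.** *Assume (2.1) and (4.1). The infimum of $\mathbb E\Delta_n$ over the couplings of Kac type has exact order $n^{-1/2}$.*

*Remark 4.1.* We have not determined the exact power of the logarithm in Theorem 4.1. The proof uses the fact that $\mathbb H_m$ is a sum of independent processes, and we make no claim about the mean error for $A_m$ or $A_{m,\mathscr W}$.

## 5. Proofs

Unless we say otherwise, $C$ denotes a constant that depends only on the law of $Z_1$ and may change from line to line.

### Proof of Theorem 3.1

Let $\dagger$ denote a deleted observation. Put $E=(0,1)\cup\{\dagger\}$ and $Q(\dagger)=0$. For $y\in E^m$, write $S_j(y)=\sum_{i\le j}Q(y_i)$. Let $V=(V_1,\ldots,V_m)$ have i.i.d. uniform coordinates.

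We first describe the map applied to one weight. Let $v_0=\mathbb P(\epsilon_1\le0)\in(0,1)$, so that $Q\le0$ on $(0,v_0]$ and $Q>0$ on $(v_0,1)$. Call a pair $(a,b)$ *admissible* if

$$0\le a\le\frac{v_0}2,\qquad\frac{1+v_0}2\le b\le1,\qquad\int_a^bQ(v)\,dv=0,$$

and put $\lambda=1-(b-a)$. The pair $(0,1)$ is admissible. By continuity of the two tail integrals, there are also admissible pairs with $a>0$, $b<1$ and $\lambda$ arbitrarily small. Set $\ell_-=v_0-a$, $\ell_+=b-v_0$ and

$$\gamma=\int_{v_0}^bQ=-\int_a^{v_0}Q\ \ge\ \gamma_0:=\int_{v_0}^{(1+v_0)/2}Q>0.$$

For $0\le\delta\le\delta_0:=\min(v_0,1-v_0)/4$ and $s\in[-1,1]$, define

$$\theta_\pm=\delta\Big(\frac{1-|s|}{b-a}+\frac{\max(\pm s,0)}{\ell_\pm}\Big).$$

Then $\theta_\pm\le1/2$ and $\theta_-\ell_-+\theta_+\ell_+=\delta$. Define $T_{\delta,s}:(0,1)\to E$ by

$$T_{\delta,s}(v)=\begin{cases}a+(v-a)/(1-\theta_-),&a<v\le v_0-\theta_-\ell_-,\\ \dagger,&v_0-\theta_-\ell_-<v\le v_0+\theta_+\ell_+,\\ b-(b-v)/(1-\theta_+),&v_0+\theta_+\ell_+<v<b,\\ v,&v\notin(a,b).\end{cases}$$

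The law of $T_{\delta,s}(V_1)$ has mass $\delta$ at $\dagger$. Its density is $1-\theta_-$ on $(a,v_0)$, $1-\theta_+$ on $(v_0,b)$, and $1$ elsewhere. Let $\pi_\delta$ be the law with mass $\delta$ at $\dagger$ and density $1-\delta$ on $(0,1)$. Since $|\theta_\pm-\delta|\le C\delta(|s|+\lambda)$,

$$\chi^2\big(\mathscr L(T_{\delta,s}(V_1))\,\big|\,\pi_\delta\big)\le C\delta^2(s^2+\lambda).\tag{5.1}$$

The displacement $d_{\delta,s}=Q-Q\circ T_{\delta,s}$ is nonpositive on $(0,v_0]$, with integral $-\theta_-\gamma$. It is nonnegative on $(v_0,1)$, with integral $\theta_+\gamma$. Hence

$$\int|d_{\delta,s}|\le C\delta,\qquad\operatorname{sgn}(s)\int d_{\delta,s}\ge\gamma_0\delta|s|,\qquad d_{\delta,-1}\le0\le d_{\delta,1}.\tag{5.2}$$

Retained points move by at most $\delta$, and deleted points lie within $\delta$ of the sign change of $Q$. Therefore

$$|d_{\delta,s}|\le\omega_\eta(\delta)\quad\text{if }0<\eta\le\min(a,1-b).\tag{5.3}$$

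A *deletion rule* is a sequence $\boldsymbol\delta=(\delta_1,\ldots,\delta_m)$ in which $\delta_j$ is a function of the positions of the daggers among the first $j-1$ coordinates. Let $\mathbf P_{\boldsymbol\delta}$ be the law on $E^m$ with successive conditional laws $\pi_{\delta_j}$. Under this law, given the positions of all the daggers, the other coordinates are i.i.d. uniform.

**Lemma 5.1.** *There is a constant $\Lambda$, depending only on the law of $Z_1$, with the following property. Let $(a,b)$ be admissible, and let $\boldsymbol\delta$ be a deletion rule bounded by $\bar\delta\le\delta_0$. Let $w>0$ satisfy $|d_{\delta,s}|\le w$ for all $\delta\le\bar\delta$ and all $s$. For every $R\ge\Lambda w$, there is an $E^m$-valued measurable function $Y$ of $V$ such that*

$$\max_{j\le m}|S_j(V)-S_j(Y)|\le R,\qquad\|\mathscr L(Y)-\mathbf P_{\boldsymbol\delta}\|_{\rm TV}\le C\bar\delta\sqrt m\,\Big(\frac wR+\sqrt\lambda\Big).$$

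**Proof of Lemma 5.1.** For $|x|<R$, let $\Psi(x)=-\log(1-x^2/R^2)$. Then

$$\Psi'(x)=\frac1{R-x}-\frac1{R+x},\qquad\Psi''(x)=\frac1{(R-x)^2}+\frac1{(R+x)^2}\le\frac2{R^2}+\frac32\Psi'(x)^2.$$

Let $\Lambda\ge8$ and $D_0=0$. Given $Y_1,\ldots,Y_{j-1}$ and $D_{j-1}$, let $s_j$ be the point of $[-1,1]$ nearest to $-\Lambda w\Psi'(D_{j-1})$, and set

$$Y_j=T_{\delta_j,s_j}(V_j),\qquad D_j=D_{j-1}+d_{\delta_j,s_j}(V_j)=S_j(V)-S_j(Y).$$

Define $x_0\in(0,R)$ by $\Lambda w\Psi'(x_0)=1$. Then $1/(R-x_0)\le1/(\Lambda w)+1/R$, so $R-x_0\ge\Lambda w/2$. If $|D_{j-1}|\ge x_0$, then $s_j=-\operatorname{sgn}D_{j-1}$, and by (5.2) the next step is directed towards zero. By induction, $|D_j|\le x_0+w$. Thus the construction is well defined, and

$$R-|D_j|\ge\Lambda w/4\ge2w\quad\text{for all }j.$$

This proves the first assertion. It also gives

$$|s_j|\le\Lambda w|\Psi'(D_{j-1})|\le4|s_j|,\qquad\sup_{|y|\le w}\Psi''(D_{j-1}+y)\le4\Psi''(D_{j-1}).$$

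Let $\mathscr F_j=\sigma(V_1,\ldots,V_j)$. Taylor's formula, (5.2) and the bound $\int d_{\delta,s}^2\le Cw\delta$ yield

$$\mathbb E\big[\Psi(D_j)-\Psi(D_{j-1})\,\big|\,\mathscr F_{j-1}\big]\le-\frac{\gamma_0\delta_js_j^2}{\Lambda w}+C_1w\delta_j\Big(\frac1{R^2}+\frac{s_j^2}{\Lambda^2w^2}\Big),$$

where $C_1$ depends only on the law of $Z_1$. Take $\Lambda=\max(8,2C_1/\gamma_0)$ and sum over $j$. Since $\Psi\ge0=\Psi(0)$, we obtain

$$\sum_{j=1}^m\mathbb E\,\delta_js_j^2\le Cm\bar\delta\,(w/R)^2.$$

The second assertion now follows from (2.3) and (5.1). □

For the bootstrap processes, each deletion also removes a centering term $\overline\epsilon_m$. The next lemma will compensate for these terms.

**Lemma 5.2.** *Fix $M\ge1$, and fix $\eta>0$ such that $Q$ is not constant on $(\eta,1-\eta)$. Put $h=m^{-1/2}$ and $w_m=h+\omega_\eta(h)$. Let $I\subset\{1,\ldots,m\}$ and a monotone sequence $0=g_0,g_1,\ldots,g_m$ satisfy, for $0\le i<j\le m$,*

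$$\#(I\cap(i,j])\ge\frac{j-i}3-5,\qquad|g_j-g_i|\le Mh\big(1+(j-i)m^{-1/4}\big).\tag{5.4}$$

*There is a measurable function $(V_l')_{l\in I}$ of $(V_l)_{l\in I}$ whose law is within $o(1)$ of the uniform law in total variation, and which satisfies, with probability $1-o(1)$,*

$$\max_{j\le m}\Big|\sum_{l\in I,\,l\le j}\big(Q(V_l)-Q(V_l')\big)-g_j\Big|\le2Mw_m.$$

*Both $o(1)$ terms are uniform in $I$ and $(g_j)$ as $m\to\infty$.*

**Proof of Lemma 5.2.** Let $\psi(v)=\max\{0,\min(v-\eta,1-\eta-v)\}$. We treat nondecreasing $(g_j)$, using $\tau(v)=v-h\psi(v)$. The other case is symmetric, with $v+h\psi(v)$.

For $h\le1/2$, the map $\tau$ is an increasing homeomorphism of $(0,1)$, and the $\chi^2$-divergence of $\mathscr L(\tau(V_1))$ from the uniform law is at most $4h^2$. The function $d=Q-Q\circ\tau$ takes values in $[0,w_m]$, and

$$\int_0^1d(v)\,dv=\int(\tau^{-1}(u)-u)\,dQ(u)\ge\gamma_1h,\qquad\gamma_1:=\frac12\int\psi\,dQ>0.$$

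Let $D_j$ be the sum in the statement. At an index $j\in I$, make the move $V_j'=\tau(V_j)$ if $D_{j-1}<g_j$, and otherwise put $V_j'=V_j$. By induction, $D_j\le g_j+w_m$. The expected number of moves is therefore at most $(g_m+w_m)/(\gamma_1h)$. Since $g_m\le2Mm^{1/4}$, the right side of (2.3) is $O(m^{-1/4})$.

Suppose that $D_j<g_j$, and let $i<j$ be the last index with $D_i\ge g_i$. For $i<l\le j$ we have $D_{l-1}\le D_l<g_l$, so a move is made at every such $l\in I$. Hence

$$g_j-D_j\le g_j-g_i-\sum_{l\in I\cap(i,j]}d(V_l).\tag{5.5}$$

If $j-i\le m^{1/8}w_m/h$, the right side is at most $2Mw_m$ by (5.4).

Now fix a pair with $j-i>m^{1/8}w_m/h\ge m^{1/8}$. For large $m$, the sum in (5.5) has mean $\mu\ge\gamma_1h(j-i)/4$, whereas $g_j-g_i\le2Mm^{-1/8}h(j-i)<\mu/2$. By Chernoff's bound, the sum falls below $\mu/2$ with probability at most

$$\exp(-\mu/(8w_m))\le\exp(-\gamma_1m^{1/8}/32).$$

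A union bound over these pairs completes the proof. □

**Lemma 5.3.** *For every $\beta>0$ and $L\ge1$ there are $\eta>0$ and $K<\infty$ with the following property. For all large $m$ and all $0\le k\le L\sqrt m$, processes with laws $P_m$ and $P_{m-k}$ can be constructed whose distance exceeds $K\omega_\eta(m^{-1/2})$ with probability at most $5\beta$.*

**Proof of Lemma 5.3.** Implied constants here may depend on $\beta$ and $L$. Let $\mathbf P^*$ be the law on $E^m$ under which the daggers form a uniformly chosen set of size $k$ and the other coordinates are i.i.d. uniform. Let $N_j$ count the daggers among the first $j$ coordinates.

Take uniform order statistics $U_{1,m}<\cdots<U_{m,m}$, independent of all the other variables below. Attaching the centered weight $Q(V_j)$ to $U_{j,m}$ gives a weighted sample of size $m$. If $Y$ has law $\mathbf P^*$, the pairs $(U_{j,m},Q(Y_j))$ with $Y_j\ne\dagger$ form a weighted sample of size $m-k$. It remains to choose $Y$.

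*Step 1: the hybrid process.* The law $\mathbf P^*$ corresponds to the rule $\delta_j^*=(k-N_{j-1})_+/(m-j+1)$. Under $\mathbf P^*$, this is a nonnegative martingale with mean $k/m$. Put $\bar\delta=L/(\beta\sqrt m)$ and $\delta_j=\delta_j^*\wedge\bar\delta$. The laws $\mathbf P_{\boldsymbol\delta}$ and $\mathbf P^*$ agree on $\{\max_j\delta_j^*\le\bar\delta\}$, so Doob's inequality gives $\|\mathbf P_{\boldsymbol\delta}-\mathbf P^*\|_{\rm TV}\le2\beta$.

Apply Lemma 5.1 with $\eta=\min(a,1-b)>0$ and $w=\omega_\eta(\bar\delta)$, as (5.3) allows. Choose $\lambda$ small and $R/w$ large, independently of $m$, so that its total variation bound is at most $2\beta$. By subadditivity and (2.2), both $R$ and $w_m$ have the order of $\omega_\eta(m^{-1/2})$. Maximal coupling gives $Y^0$ with law $\mathbf P^*$ such that, with probability at least $1-2\beta$,

$$\max_j|S_j(V)-S_j(Y^0)|\le R=O(w_m).\tag{5.6}$$

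This proves the lemma for $\mathbb H_m$.

*Step 2: compensation for the centering.* Let $c=S_m(V)/m$. We wish to lower $S_j(Y^0)$ by $cN_j$. Since $c$ depends on all the weights, we let the odd coordinates compensate for the even ones, and conversely.

The probability that some $\lceil m^{1/4}\rceil$ consecutive indices contain five daggers is at most $m(\lceil m^{1/4}\rceil k/m)^5=o(1)$. Outside this event,

$$N_j-N_i\le4\big(1+(j-i)m^{-1/4}\big)\quad\text{for all }i<j.$$

The retained indices of either parity then satisfy the first condition in (5.4), for large $m$.

Let $c_{\rm e}=m^{-1}\sum_{j\text{ even}}Q(Y_j^0)$. Since $\mathbb Ec_{\rm e}^2\le\sigma^2/m$, we can fix $M\ge1$ with $16\sigma^2/M^2\le\beta$ and obtain $\mathbb P(|c_{\rm e}|>Mh/4)\le\beta$. Condition on the daggers and on the even coordinates. Outside the two exceptional events, apply Lemma 5.2 to the retained odd coordinates with $g_j=c_{\rm e}N_j$; on those events, change nothing. After a maximal coupling we obtain $Y^1$ with law $\mathbf P^*$. With probability at least $1-\beta-o(1)$, it has the same daggers and even coordinates as $Y^0$, we have $|c_{\rm e}|\le Mh/4$, and

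$$\max_j|S_j(Y^0)-S_j(Y^1)-c_{\rm e}N_j|\le2Mw_m.\tag{5.7}$$

Repeat this with the parities exchanged, starting from $Y^1$ and using $c_{\rm o}=m^{-1}\sum_{j\text{ odd}}Q(Y_j^1)$. We obtain $Y^2$ with law $\mathbf P^*$. With probability at least $1-\beta-o(1)$, it has the same daggers as $Y^1$, and

$$\max_j|S_j(Y^1)-S_j(Y^2)-c_{\rm o}N_j|\le2Mw_m.\tag{5.8}$$

On the intersection of these events, $m(c_{\rm e}+c_{\rm o})=S_m(Y^1)$. By (5.6) and (5.7), this is $S_m(V)+O(1)$. Hence $k|c-c_{\rm e}-c_{\rm o}|=O(m^{-1/2})$. Adding (5.6)–(5.8) shows that, with probability at least $1-4\beta-o(1)$,

$$e_j:=S_j(V)-S_j(Y^2)-cN_j=O(w_m)\quad\text{uniformly in }j.$$

*Step 3: the bootstrap processes.* Let $A$ and $A'$ be the centered processes in (1.1) built from $V$ and $Y^2$. Put $c'=S_m(Y^2)/(m-k)$, so that $e_m=(m-k)(c-c')$. From $U_{j,m}$ until the next order statistic,

$$A-A'=e_j-(c-c')(j-N_j).$$

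Thus $\|A-A'\|\le2\max_j|e_j|$, which proves the lemma for $A_m$. For positive weights, (1.2) gives $\|A'\|/(1+c')\le m-k$, and so

$$\Big\|\frac A{1+c}-\frac{A'}{1+c'}\Big\|\le\frac{\|A-A'\|+|e_m|}{1+c}.$$

Since $c\to0$ in probability, the lemma holds for $A_{m,\mathscr W}$ as well. □

The coupling just constructed depends on $\beta$. The last lemma removes this dependence.

**Lemma 5.4.** *Let $P,P'$ be laws on $D[0,1]$, and let $\Pi(x)$ be the infimum of $\mathbb P(\|X-X'\|>x)$ over all pairs with these laws. For each $\rho>0$, there is one such pair for which*

$$\mathbb P(\|X-X'\|>j!\,\rho)\le\Pi((j-1)!\,\rho)+2/j\quad\text{for all }j\ge1.$$

**Proof of Lemma 5.4.** Put $x_j=j!\,\rho$ and $\Gamma_0=0$. Suppose that the measure $\Gamma_{j-1}$ is carried by $\{\|y-z\|\le x_{j-1}\}$ and has marginals $\mu\le P$ and $\mu'\le P'$. Then

$$\|(P-\mu)-(P'-\mu')\|_{{\rm KR},x_j}\le\|P-P'\|_{{\rm KR},x_j}+x_{j-1}\le x_j\Pi(x_{j-1})+2x_{j-1}.$$

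Couple $P-\mu$ and $P'-\mu'$ optimally by (2.4). Let $\Gamma_j$ be $\Gamma_{j-1}$ plus the restriction of this coupling to $\{\|y-z\|\le x_j\}$. By Markov's inequality, $\Gamma_j$ has mass at least $1-\Pi(x_{j-1})-2/j$. This tends to one, so $\Gamma_j$ increases to the required joint law. □

*Sufficiency of (3.1).* Put $\rho_n=n^{1/2}r_n$. Given $\nu_n=l$, couple $P_n$ and $P_l$ by Lemma 5.4 with $\rho=\rho_n$. The first marginal does not depend on $l$, so this coupling is of Kac type.

Fix $\beta>0$, and choose $L\ge1$ with $\mathbb P(|\nu_n-n|>L\sqrt n)\le\beta$ for all $n$. Apply Lemma 5.3 with $m=n\vee l$ and $k=|l-n|$. Together with (3.1), it gives a constant $K'$ such that $\Pi(K'\rho_n)\le5\beta$ for large $n$, uniformly in $|l-n|\le L\sqrt n$. If $(j-1)!\ge K'$ and $2/j\le\beta$, then $\mathbb P(\Delta_n>j!\,r_n)\le7\beta$ for large $n$. Hence $\Delta_n=O_{\mathbb P}(r_n)$.

*Necessity of (3.1).* Suppose that $\|\mathbb X_n-\mathbb X_n'\|=O_{\mathbb P}(\rho_n)$ in some couplings. After enlarging the space, we may assume that the two processes are built from samples $(U_i,\epsilon_i)_{i\le n}$ and $(U_i',\epsilon_i')_{i\le\nu_n}$. The jump of $\mathbb X_m$ at $U_i$ is $\varphi(\epsilon_i,\overline\epsilon_m)$, where $\varphi(x,c)$ is $x$, $x-c$ or $(x-c)/(1+c)$ in the three cases.

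We first prove that

$$\liminf_{n\to\infty}n^{1/2}\rho_n>0.\tag{5.9}$$

Let $f(x)=x^2/(1+x^2)$, and let $J(y)$ be the sum of $f$ over the jumps of $y$. Since $f$ is $1$-Lipschitz and $f(0)=0$,

$$|J(\mathbb X_n)-J(\mathbb X_n')|\le2(n+\nu_n)\|\mathbb X_n-\mathbb X_n'\|=O_{\mathbb P}(n\rho_n).\tag{5.10}$$

The first two derivatives of $c\mapsto f(\varphi(x,c))$ are bounded uniformly in $x$ and $|c|\le1/2$. By Taylor's formula, there is a constant $\zeta$ such that

$$J(\mathbb X_m)=\sum_{i\le m}\big(f(\epsilon_i)+\zeta\epsilon_i\big)+O_{\mathbb P}(1).$$

Let $\vartheta=\mathbb Ef(\epsilon_1)>0$, and let $\varsigma^2$ be the variance of a summand. After centering at $n\vartheta$ and dividing by $\sqrt n$, the variables $J(\mathbb X_n)$ and $J(\mathbb X_n')$ converge in law to $N(0,\varsigma^2)$ and $N(0,\varsigma^2+\vartheta^2)$. These laws differ, so (5.10) implies (5.9).

Suppose now that $\omega_\eta(n^{-1/2})/\rho_n\to\infty$ along a subsequence. There are then $\eta\le u_n<v_n\le1-\eta$ with $v_n-u_n\le n^{-1/2}$ and $(Q(v_n)-Q(u_n))/\rho_n\to\infty$. The interval $(Q(u_n),Q(v_n))$ has probability at most $n^{-1/2}$ under the law of $\epsilon_1$. At least half of it lies on one side of zero. We take this to be the positive side; otherwise the argument applies to negative jumps.

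Divide that part into a slowly growing number of equal pieces, and take the middle half $[x_n,y_n]$ of a piece of least probability. Then

$$0<x_n<y_n\le Q(1-\eta),\qquad\frac{y_n-x_n}{\rho_n}\to\infty,\qquad\mathbb P(x_n<\epsilon_1\le y_n)=o(n^{-1/2}).$$

Moreover $p_n:=\mathbb P(\epsilon_1>y_n)\ge\eta$. Pass to a further subsequence along which $p_n\to p>0$.

By (5.9), both sample means $\overline\epsilon$ and $\overline\epsilon'$ are $O_{\mathbb P}(\rho_n)$. With probability tending to one, therefore,

$$\varphi(y_n,\overline\epsilon')-2\|\mathbb X_n-\mathbb X_n'\|>\max\{0,\varphi(x_n,\overline\epsilon)\}.$$

On this event every $U_i'$ with $\epsilon_i'>y_n$ equals some $U_l$ with $\epsilon_l>x_n$. Thus

$$\#\{i\le\nu_n:\epsilon_i'>y_n\}\le\#\{l\le n:\epsilon_l>x_n\}.$$

The left side is Poisson and the right side is binomial. After centering at $np_n$ and dividing by $\sqrt n$, they converge in law to $N(0,p)$ and $N(0,p(1-p))$. Centered normal laws with different variances are not stochastically ordered. This contradiction proves (3.1). □

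### Proof of Corollary 3.1

Each $\omega_\eta$ is bounded, so $n^{-1/2}$ is attainable. The support is an interval exactly when $Q$ is continuous. If $Q$ has a jump, then $\inf_{h>0}\omega_\eta(h)>0$ for small $\eta$. If $Q$ is continuous, then

$$r_n=n^{-1/2}\sum_{j\ge3}2^{-j}\min\{1,\omega_{1/j}(n^{-1/2})\}$$

satisfies (3.1) and is $o(n^{-1/2})$. This proves (i).

The first assertion of (ii) is (5.9). By subadditivity, $\omega_\eta(n^{-1/2})=O(n^{-1/2})$ holds exactly when $Q$ is Lipschitz on $[\eta,1-\eta]$. This gives the second assertion.

In (iii), fix a compact subinterval containing $z_0$ in its interior. Among its subintervals of length $x$, the least probability has exact order $x^{1+q}$ as $x\to0$. Hence $\omega_\eta(h)$ has exact order $h^{1/(1+q)}$ for all small $\eta$. □

### Proof of Theorem 4.1

The lower bound follows from Corollary 3.1(ii) and Markov's inequality. For the upper bound, put $p_l=\mathbb P(\nu_n=l)$. By (2.4), it suffices to prove that

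$$\Big\|\sum_{l\ge0}p_lP_l-P_n\Big\|_{\rm KR}\le Cn^{-1/2}\log n.\tag{5.11}$$

*Step 1: first differences.* We claim that, for $m\ge1$,

$$\|P_m-P_{m-1}\|_{\rm KR}\le Cm^{-1/2}.\tag{5.12}$$

We also claim that, for each $r\ge1$, there are signed measures $\alpha,\beta$ of mass zero with

$$P_m-P_{m-1}=\alpha+\beta,\qquad\|\alpha\|_{\rm KR}\le\frac{Cr}m,\qquad\|\beta\|_{\rm TV}\le\frac C{r\sqrt m}.\tag{5.13}$$

Take $(a,b)=(0,1)$, so that $\lambda=0$. As $Q$ is continuous, $Q(v_0)=0$. For $v>v_0$, put $v'=1-(1-v)/(1-\theta_+)$. By (4.1),

$$0\le d_{\delta,s}(v)=\int_{v'\vee v_0}^vQ'(u)\,du\le C\log\frac1{1-\theta_+}\le C\delta.$$

The same argument applies to $v\le v_0$. We may therefore take $w=C\delta$ in Lemma 5.1.

Use the constant rule $\delta_j=\delta$. With independent order statistics as before, associate with $Y\in E^m$ the process $\sum_jQ(Y_j)\mathbb 1_{\{U_{j,m}\le t\}}$. Under $\mathbf P_{\boldsymbol\delta}$, its law is

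$$P_{m,\delta}=\sum_{l=0}^m\binom ml\delta^l(1-\delta)^{m-l}P_{m-l}.$$

For fixed $m$, in both norms,

$$\frac{P_m-P_{m,\delta}}{m\delta}\longrightarrow P_m-P_{m-1}\quad\text{as }\delta\to0.\tag{5.14}$$

If $Y_j=T_{\delta,0}(V_j)$, then $Y$ has exactly the law $\mathbf P_{\boldsymbol\delta}$. The displacements are independent, centered and bounded by $C\delta$. Doob's inequality gives $\|P_m-P_{m,\delta}\|_{\rm KR}\le C\delta\sqrt m$, and (5.12) follows.

Lemma 5.1 with $R=\Lambda rw$ gives instead a law $P'$ with

$$\|P_m-P'\|_{\rm KR}\le Cr\delta,\qquad\|P'-P_{m,\delta}\|_{\rm TV}\le C\delta\sqrt m/r.$$

By (5.14), the choice $\alpha=(P_m-P')/(m\delta)$ satisfies (5.13) when $\delta$ is small enough.

*Step 2: second differences.* Let $1\le k\le n/4$, $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Since $P_l*P_m=P_{l+m}$,

$$P_{n+k}-2P_n+P_{n-k}=\mu*\mu',\qquad\mu=P_{n_1+k}-P_{n_1},\quad\mu'=P_{n_2}-P_{n_2-k}.$$

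Put $\kappa=C(1+k/\sqrt n)$ with $C$ large, and $j_n=\lceil\log_2\sqrt n\rceil$. For $0\le j\le j_n$, we can write $\mu=\alpha_j+\beta_j$ with

$$\|\alpha_j\|_{\rm KR}\le\kappa2^jn^{-1/2},\qquad\|\beta_j\|_{\rm TV}\le\kappa2^{-j}.$$

For $0<j<j_n$, this follows by summing (5.13) with $r=2^j$. For $j=0$ take $\alpha_0=0$, using $\|\mu\|_{\rm TV}\le2$. For $j=j_n$ take $\beta_{j_n}=0$, using (5.12).

Thus $\mu=\sum_{j=1}^{j_n}\mu_j$, where $\mu_j=\alpha_j-\alpha_{j-1}=\beta_{j-1}-\beta_j$ satisfies both

$$\|\mu_j\|_{\rm KR}\le2\kappa2^jn^{-1/2}\quad\text{and}\quad\|\mu_j\|_{\rm TV}\le3\kappa2^{-j}.$$

Decompose $\mu'$ in the same way. Fubini's theorem and translation invariance of the sup-norm distance give

$$\|\mu_i*\mu_j'\|_{\rm KR}\le\min\big\{\|\mu_i\|_{\rm KR}\|\mu_j'\|_{\rm TV},\ \|\mu_i\|_{\rm TV}\|\mu_j'\|_{\rm KR}\big\}\le6\kappa^2n^{-1/2}2^{-|i-j|}.$$

Summing over $i$ and $j$, we obtain

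$$\|P_{n+k}-2P_n+P_{n-k}\|_{\rm KR}\le C(1+k^2/n)\,n^{-1/2}\log n.\tag{5.15}$$

*Step 3: averaging over the index.* The measure in (5.11) equals

$$\sum_{1\le k\le n/4}p_{n+k}(P_{n+k}-2P_n+P_{n-k})+\sum_{1\le k\le n/4}(p_{n-k}-p_{n+k})(P_{n-k}-P_n)+\sum_{|l-n|>n/4}p_l(P_l-P_n).$$

By (5.15), the first sum has norm at most $Cn^{-1/2}\log n$. By (5.12),

$$\|P_l-P_n\|_{\rm KR}\le C|\sqrt l-\sqrt n|\le C|l-n|/\sqrt n\quad\text{for all }l\ge0.\tag{5.16}$$

The third sum therefore has norm at most $Cn^{-3/2}\mathbb E(\nu_n-n)^2=Cn^{-1/2}$. Finally,

$$\frac{p_{n-k}}{p_{n+k}}=\Big(1+\frac kn\Big)\prod_{j=1}^{k-1}\Big(1-\frac{j^2}{n^2}\Big),$$

so $|p_{n-k}-p_{n+k}|\le p_{n+k}(k/n+k^3/n^2)$. The norm of the second sum is thus at most

$$Cn^{-1/2}\big(n^{-1}\mathbb E(\nu_n-n)^2+n^{-2}\mathbb E(\nu_n-n)^4\big)\le Cn^{-1/2}.$$

This proves (5.11). □

### Proof of Theorem 4.2

Given $\nu_n=l$, couple $P_n$ and $P_l$ optimally in (2.4). This coupling is of Kac type, and (5.16) gives $\mathbb E\Delta_n\le Cn^{-1/2}$.

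For the lower bound, note that (4.1) implies that $\epsilon_1$ has all moments. By the mean central limit theorem [12], the Kantorovich distance between the law of $\mathbb H_m(1)$ and $N(0,m\sigma^2)$ is at most $\mathbb E|\epsilon_1|^3/\sigma^2$. Hence $\phi(m):=\mathbb E|\mathbb H_m(1)|$ satisfies

$$\big|\phi(m)-\sigma\sqrt{2m/\pi}\big|\le C.$$

In any coupling of Kac type, conditioning on $\nu_n$ gives

$$n^{1/2}\,\mathbb E\Delta_n\ge\mathbb E|\phi(\nu_n)-\phi(n)|\ge\mathbb E\Big(\sigma\sqrt{2/\pi}\,\big|\sqrt{\nu_n}-\sqrt n\big|-2C\Big)_+.$$

Since $\sqrt{\nu_n}-\sqrt n$ converges in law to $N(0,1/4)$, the right side has a positive lower limit. □
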